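# Sliced ReLU attention: the optimal depth of disentanglement, with and without normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpolation theorem of Vialard and Boufadène for sliced ReLU attention rests on a lemma that disentangles $p$ contexts with $2p-1$ layers. We determine how far this depth can be reduced. Without the data-dependent denominator, as in their proof and in their ReLU-bump attention, depth $\Theta(p)$ is necessary and sufficient for arbitrary contexts. This follows from a sharp lower bound: for every division-free ReLU attention architecture with $P$ parameters, there are $P+1$ pairs of contexts that no choice of weights separates simultaneously. With the denominator, two single-head layers disentangle any finite family. Finally, when each context consists of $n$ distinct tokens, the optimal depth of ReLU-bump attention in any sufficiently large fixed dimension is $\Theta\big(1+\sqrt{\min\{\log n,\log p/\log n\}}\big)$. Its maximum over $n$ is $\Theta((\log p)^{1/4})$.

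## 1. Introduction

Expressivity proofs for Transformers usually have two stages. Attention first makes the tokens of different contexts distinguishable, and further layers then send each token to its target (Yun et al., 2020; Geshkovski et al., 2024; Alcalde et al., 2025). The first stage, called contextual mapping or disentanglement, is where attention is indispensable. For softmax attention it is cheap: one head gives a contextual mapping for any finite family of token sets (Kajitsuka & Sato, 2024).

Sliced ReLU attention (Vialard & Boufadène, 2025) applies a ReLU to differences of scalar scores, so that it can be evaluated by sorting. Its authors show that $2p-1$ layers disentangle $p$ sets of $n$ real numbers (their Lemma 3.3). Their main model has a data-dependent denominator, which their proof sets aside. Their ReLU-bump model has none, and they leave the best normalization as an open question. Rux et al. (2026) have since shown that the bump kernel, like softmax, has infinite capacity in the sense of approximating identity attention matrices. We know of no earlier lower bound on the depth of disentanglement for these models.

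The closest negative results concern pooling. Piecewise linear sum pooling is not injective on multisets (Amir et al., 2023), and neither is piecewise linear Janossy pooling (Reshef & Dym, 2025). Khalife & Basu (2023) use symmetric polynomials to prove a related limitation of piecewise polynomial graph networks. Non-injectivity does not settle our question, because in disentanglement the weights are chosen after the data. Moreover, self-attention places its kinks at locations that depend on the tokens, again at every layer. Our parameter count resembles that of Sontag (1997) for shattering. Here, however, the outputs only have to be different, which softmax achieves with a bounded number of parameters.

**Main contributions:** For a fixed dimension $d$ and a fixed number $H$ of heads, the optimal depths are as follows.

| Layers | Contexts | Optimal depth |
|---|---|---|
| ReLU-bump or unnormalized ReLU | $p$ measures, or sequences with repeated tokens | $\Theta(p)$ |
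| Normalized ReLU | $p\ge 2H+2$ measures, or sets of $n\ge4$ tokens | exactly $2$ |
| ReLU-bump, $d$ at least an absolute constant | $p$ sets of $n$ distinct tokens | $\Theta\big(1+\sqrt{\min\{\log n,\log p/\log n\}}\big)$ |

The main result is the lower bound in the first row. It allows ReLU MLP blocks, nonlinear ReLU projections and unbounded real weights, and it is exact in the number of parameters. The second row shows that the denominator, which was chosen for training stability, also changes the expressive power. The third row shows that, without the denominator, the depth stays unbounded even for distinct tokens, and that it is not monotone in the context length.

**Perspectives:** Our results concern exact real arithmetic, as does the original lemma. The hard contexts of the first row are extremely long, and we do not optimize their length. The lower bounds do not cover Layer Norm, which contains a division. The upper bound in the third row uses a few coordinates as workspace, and we leave the optimal depth for that row open in very low dimension.

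## 2. Model

### 2.1 Normalized and plain layers

A *context* is a compactly supported probability measure $\mu$ on $\mathbb R^d$. Sequences and finite sets are identified with their empirical measures. A layer with $H$ heads pushes $\mu$ forward by

$$
\Gamma(x,\mu)=x+\sum_{h=1}^H\frac{1}{N_h(x,\mu)}\int S\big(q_h(x)-k_h(y)\big)\,V_h(y)\,d\mu(y),
$$

where $q_h,k_h:\mathbb R^d\to\mathbb R$ and $V_h:\mathbb R^d\to\mathbb R^d$ are affine. A layer has $\omega:=H(d+1)(d+2)$ parameters.

In a **normalized** layer, $S=\operatorname{ReLU}$ and $N_h=\int|q_h(x)-k_h(y)|\,d\mu(y)$, with $0/0=0$. Its centered version replaces $V_h$ by $V_h-\int V_h\,d\mu$. These are Equations (2) and (3) of Vialard & Boufadène (2025), with a linear projection.

In a **plain** layer, $N_h=1$, and $S$ is either $\operatorname{ReLU}$ or

$$
\operatorname{hat}(t):=\operatorname{ReLU}(1-|t|)=\operatorname{ReLU}(t+1)+\operatorname{ReLU}(t-1)-2\operatorname{ReLU}(t).
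$$

The first choice covers the layers in their proofs. The second is ReLU-bump attention, with the bandwidth absorbed into the scores.

### 2.2 Division-free programs

Our main lower bound holds for a larger class of architectures. A *division-free program* with parameters $\theta\in\mathbb R^P$ is a finite list of scalar features $f(x,\mu;\theta)$. Each feature is a coordinate of $x$, a coordinate of $\theta$, a fixed real constant, a sum or product of two earlier features, or an attention gate

$$
f(x)=\int\operatorname{ReLU}\Big(\sum_l q_l(x)k_l(y)\Big)v(y)\,d\mu(y),
$$

where $q_l,k_l,v$ are earlier features. Tokenwise ReLU and mean pooling are special gates. The class therefore contains all stacks of plain layers, unnormalized linear or dot-product ReLU attention layers, and ReLU MLPs. Frozen weights do not count towards $P$.

## 3. The depth of disentanglement

**Definition 3.1 (Disentanglement).** A network *disentangles* distinct contexts $\mu_1,\dots,\mu_p$ if some linear form maps the supports of their images into $p$ pairwise disjoint intervals.

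All our lower bounds exhibit two contexts whose images share a token. They therefore apply to contextual mappings as well.

### 3.1 Plain attention needs linear depth

**Theorem 3.2 (One parameter per pair).** For every division-free program with $P$ parameters, there are $2P+2$ distinct contexts $\mu_0,\nu_0,\dots,\mu_P,\nu_P$ with the following property. For every $\theta\in\mathbb R^P$ there is a $t$ such that

$$
f(0,\mu_t;\theta)=f(0,\nu_t;\theta)\quad\text{for every feature } f .
$$

These contexts are empirical measures of sequences of a common length, all containing the token $0$.

The number of pairs is optimal. Given any $P$ pairs of distinct contexts on $\mathbb R$, some $\theta\in\mathbb R^P$ makes the feature $\sum_{t=1}^P\int\operatorname{ReLU}(y-\theta_t)\,d\mu(y)$ separate every pair.

**Corollary 3.3 (Linear depth).** The least $L$ such that any $p$ distinct contexts can be disentangled by $L$ plain layers satisfies

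$$
\frac{p-1}{2\omega}\le L\le p-1 .
$$

The key step is the following lemma, proved in Appendix A. It says that $P$ real parameters cannot be tuned to $P+1$ widely separated scales. We order monomials lexicographically, by comparing their exponents at the last variable where they differ.

**Lemma 3.4 (Unresolved scales).** Let $\mathcal G$ be a finite set of real polynomials in $(z,\theta)\in\mathbb R^M\times\mathbb R^P$. There are nonempty open boxes $\Omega_0,\dots,\Omega_P\subset(0,1/M)^M$, whose $M(P+1)$ sides are pairwise disjoint intervals, such that every $\theta$ admits an index $t$ with the following properties. Write any $g\in\mathcal G$ as $g(z,\theta)=\sum_\alpha c_\alpha z^\alpha$.

1. Any two nonzero terms $c_\alpha z^\alpha$ and $c_\beta z^\beta$ are strictly ordered in absolute value on $\Omega_t$. The order is determined by $t$, the numbers $c_\alpha,c_\beta$, and the lexicographic order of $\alpha,\beta$.
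2. Unless it vanishes identically, $g(\cdot,\theta)$ has the sign of its largest term throughout $\Omega_t$.

*Sketch of proof of Theorem 3.2.* The $t$-th pair has a heavy atom at $0$ and $m$ light atoms, whose masses and positions form a point of $\Omega_t$. For the index $t$ given by the lemma, each ReLU is decided by one dominant monomial. It follows that the program treats the light atoms according to their order alone. Its features at $0$ then lie in a fixed space of polynomials, whose dimension is bounded independently of $m$. For large $m$, two choices of positions agree on that whole space. Appendix B gives the full proof and that of the corollary. ∎

### 3.2 Normalized attention needs two layers

**Theorem 3.5 (Two layers).** In every dimension, two single-head normalized layers, centered or not, disentangle any finite family of distinct contexts. For every $n\ge4$, there are $2H+2$ sets of $n$ distinct tokens that no single normalized layer with $H$ heads disentangles.

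*Proof.* Two distinct contexts differ in some moment. Hence their projections on a generic unit vector $e$ differ. Using scores that depend on $\langle e,\cdot\rangle$ and values parallel to $e$, we may assume $d=1$.

Let $\mu$ have mean $m$, variance $s$ and centered moments $M_j$. Put $\kappa=0$ for centered layers and $\kappa=1$ otherwise. Take $q(x)=x+c$ and $k(y)=V(y)=y$. For large $c$ all score differences are positive, and the layer acts by

$$
x\longmapsto x+\kappa m-\frac{s}{x-m+c}.
$$

The new mean is

$$
m'=(1+\kappa)m-s\sum_{j\ge0}(-1)^jM_j\,c^{-j-1}.
$$

This convergent series in $1/c$ determines $m$ and $s$. If $s>0$, it determines every $M_j$. In either case it determines $\mu$. The new means of the finitely many contexts are therefore distinct for all large $c$. Fix such a $c$.

In the second layer take $q=c'$, $k(y)=y$ and $V(y)=\Lambda y$, with $c'$ large. This translates a context of mean $m'$ and variance $s'$ by

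$$
\Lambda\Big(\kappa m'-\frac{s'}{c'-m'}\Big).
$$

For large $c'$, two contexts receive different translations unless $\kappa=0$ and both variances vanish. In that case they are distinct Dirac masses, which are already apart. A large $\Lambda$ finishes the construction.

For the lower bound, place the sets

$$
A_t=\{0\}\cup(10t+\{1,5,6\}),\qquad B_t=\{0\}\cup(10t+\{2,3,7\}),\qquad 0\le t\le H,
$$

on the first axis, and add the same $n-4$ negative tokens to each. The function $y\mapsto q_h(0)-k_h(y)$ changes sign on at most one interval $[10t+1,10t+7]$. So for some $t$, no head changes sign there. On that interval, all integrands at the query $0$ are polynomials of degree at most two. The two triples have the same sum and the same sum of squares. Thus $0$ has the same image in $A_t$ and $B_t$. ∎

### 3.3 Plain attention on distinct tokens

The hard sequences in Theorem 3.2 have repeated tokens, whereas the original lemma assumes distinct ones. Under that assumption, let $L(p,n)$ be the least number of plain layers that suffices for every family of $p$ different $n$-point sets in $\mathbb R^d$.

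**Theorem 3.6 (Distinct tokens).** There is an absolute constant $d_0$ such that the following holds. Fix $d\ge d_0$ and $H\ge1$, with $H\ge3$ if $S=\operatorname{ReLU}$. Then, for all $p,n\ge2$,

$$
L(p,n)=\Theta\left(1+\sqrt{\min\Big\{\log n,\ \frac{\log p}{\log n}\Big\}}\right),
$$

with constants depending only on $d$ and $H$. The lower bound holds for all fixed $d,H\ge1$.

In particular, constant depth suffices when $p$ is polynomial in $n$. The hardest lengths satisfy $\log n\asymp\sqrt{\log p}$, where the depth is $\Theta((\log p)^{1/4})$.

*Sketch of proof.* Once the active ReLUs are fixed, the output is a polynomial with $2^{O(L^2)}$ monomials in the weights. If $n$ is larger than this, some pair of sets agrees on all their coefficients. By Lemma 3.4, only $n^{O(L^2)}$ such pairs are needed to defeat all weights. Conversely, distinct tokens can compute their ranks and use them as memory addresses. This gives two constructions, one attaining each count. The full proof is in Appendix C. ∎

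## Impact Statement

This work is theoretical. It identifies a role of normalization that may be relevant to the design of efficient attention layers.

## References

- Abhyankar, S. On the valuations centered in a local domain. *Amer. J. Math.*, 1956.
- Alcalde, A., Fantuzzi, G., and Zuazua, E. Exact sequence interpolation with Transformers. arXiv:2502.02270, 2025.
- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- Geshkovski, B., Rigollet, P., and Ruiz-Balet, D. Measure-to-measure interpolation using Transformers. Preprint, 2024.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
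- Kajitsuka, T. and Sato, I. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- Khalife, S. and Basu, A. On the power of graph neural networks and the role of the activation function. Preprint, 2023.
- Libkin, L. *Elements of Finite Model Theory*. Springer, 2004.
- Pippenger, N. On the evaluation of powers and monomials. *SIAM J. Comput.*, 1980.
- Reshef, I. and Dym, N. On the (non) injectivity of piecewise linear Janossy pooling. Preprint, 2025.
- Rux, N., Hertrich, J., and Neumayer, S. Quasi linear kernel attention with infinite capacity. arXiv:2609.35349, 2026.
- Sontag, E. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.
- Vialard, F.-X. and Boufadène, S. Sliced ReLU attention: Quasi-linear contextual expressivity via sorting. arXiv:2512.11411, 2025.
- Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
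- Yun, C., Bhojanapalli, S., Rawat, A., Reddi, S., and Kumar, S. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A. Proof of Lemma 3.4

The argument is a finite version of the fact that transcendence degree bounds the rank of a valuation (Abhyankar, 1956).

Let $D\ge1$ bound the total degrees in $z$, and put $T=3(D+1)^M+2$. Let $\mathcal C\subset\mathbb R[\theta]$ be the finite set of nonzero coefficients of the members of $\mathcal G$, viewed as polynomials in $z$.

**Choice of the scales.** Any $P+1$ rational functions of $P$ variables are algebraically dependent. For each tuple $(\rho_0,\dots,\rho_P)$ of quotients of elements of $\mathcal C$, fix a nonzero real polynomial $F$ with $F(\rho_0,\dots,\rho_P)=0$. This gives finitely many polynomials $F$.

There are $R_0<\dots<R_P$ such that none of these polynomials vanishes on

$$
\{u\in\mathbb R^{P+1}: R_t\le|u_t|\le R_t^T\text{ for all }t\}.
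$$

This follows by induction on the number of variables. First choose $R_0,\dots,R_{P-1}$ so that the leading coefficients in $u_P$ do not vanish on the corresponding compact set. The roots in $u_P$ are then uniformly bounded, so every large $R_P$ works. We may also require $R_0>2^D+(D+1)^M$ and $R_{t+1}>R_t^T$.

It follows that every $\theta$ admits an index $t$ such that

$$
|c(\theta)/c'(\theta)|\notin[R_t,R_t^T]\quad\text{for all }c,c'\in\mathcal C\text{ with }c'(\theta)\ne0. \tag{1}
$$

Otherwise, choosing one offending quotient for each $t$ would give a zero of the corresponding $F$ in the set above.

**Choice of the boxes.** Put $a_s=3(D+1)^{s-1}$ and

$$
\Omega_t=\prod_{s=1}^M\big(R_t^{-a_s},\,2R_t^{-a_s}\big).
$$

All sides are disjoint and lie in $(0,1/M)$. Fix $\theta$ and $t$ satisfying (1), and write $R=R_t$.

For a monomial $z^\alpha$ of degree at most $D$, the integer $\langle a,\alpha\rangle/3$ has base-$(D+1)$ digits $\alpha_s$. On $\Omega_t$,

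$$
R^{-\langle a,\alpha\rangle}\le z^\alpha\le2^DR^{-\langle a,\alpha\rangle}.
$$

So, of two distinct monomials, the lexicographically smaller exceeds the other by a factor in $[R^2,R^{T-1}]$.

Now compare two nonzero terms. By (1), the ratio of the larger coefficient to the smaller, in absolute value, is either above $R^T$ or below $R$. In the first case the term with the larger coefficient is larger. In the second case the term with the larger monomial is larger. This proves property 1. In both cases the terms differ by a factor greater than $R$. There are fewer than $R$ terms, so property 2 follows. ∎

## B. Proof of Theorem 3.2 and Corollary 3.3

### B.1 Patterns

We use tokens on the first coordinate axis. For $z=(\eta_1,x_1,\dots,\eta_m,x_m)$, put $x_0=0$ and

$$
\mu_z=\Big(1-\sum_{j=1}^m\eta_j\Big)\delta_0+\sum_{j=1}^m\eta_j\delta_{x_j}.
$$

Write $f_i$ for the value of a feature at $x_i$. An attention gate computes

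$$
g_{ij}=\sum_l q_{l,i}k_{l,j},\qquad h_{ij}=\sigma_{ij}\,g_{ij}\,v_j,\qquad f_i=h_{i0}+\sum_{j=1}^m\eta_j(h_{ij}-h_{i0}), \tag{2}
$$

where $\sigma_{ij}=\mathbf 1[g_{ij}>0]$.

A *pattern* is an arbitrary assignment of the bits $\sigma_{ij}$ in all gates. For a fixed pattern, the program defines polynomials in $(z,\theta)$. Their degrees in $z$, including those of intermediate products, are at most some $D\ge1$ that depends only on the program.

A pattern is *consistent* at $(z,\theta)$ if each bit equals $\mathbf 1[g_{ij}(z,\theta)>0]$ for its own polynomial $g_{ij}$. By induction on the gates, there is exactly one consistent pattern, and its polynomials give the true features.

For any $m$, we apply Lemma 3.4 with $M=2m$ to the polynomials $g_{ij}$ of all gates and all patterns. Given $\theta$, let $t$ be the index it supplies. A pattern consistent at one point of $\Omega_t$ is then consistent on all of $\Omega_t$.

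### B.2 A space of bounded dimension

We use the back-and-forth equivalences of Ehrenfeucht and Fraïssé (see Libkin, 2004). For tuples $I,I'$ of the same length with entries in $\{0,\dots,m\}$, write $I\equiv_0I'$ if they have the same order relations, equalities and zero entries. Write $I\equiv_{r+1}I'$ if for every $j$ there is a $j'$ with $(I,j)\equiv_r(I',j')$, and conversely. Induction on $r$ gives three facts.

- The relation $\equiv_r$ is preserved when entries are deleted, repeated or permuted, or zeros are inserted, in the same way in both tuples. In particular, $\equiv_{r+1}$ refines $\equiv_r$.
- Quantifying over one index, existentially or universally, turns a $\equiv_r$-invariant property into a $\equiv_{r+1}$-invariant one.
- The number of $\equiv_r$-classes of $s$-tuples is bounded in terms of $r$ and $s$, independently of $m$. Indeed, a $\equiv_{r+1}$-class is determined by a set of $\equiv_r$-classes of $(s+1)$-tuples.

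For $J\in\{0,\dots,m\}^{2D}$, put

$$
z^J=\eta_{J_1}\cdots\eta_{J_D}\,x_{J_{D+1}}\cdots x_{J_{2D}},
$$

where factors with index $0$ are omitted. Every monomial of degree at most $D$ has this form. Equality and lexicographic order of $z^J$ and $z^{J'}$ depend only on the $\equiv_0$-class of $(J,J')$.

Call a family $(F_I)$ of real polynomials of degree at most $D$ *$r$-uniform* if the coefficient of $z^J$ in $F_I$ depends only on the $\equiv_r$-class of $(I,J)$.

**Lemma B.1 (Uniformity).** There is an $r$, depending only on the program, with the following property. For every $m$ and $\theta$, with $t$ as above, each feature is given on $\Omega_t$ by an $r$-uniform family $(f_i)_{0\le i\le m}$.

*Proof.* Since $\theta$ is fixed, parameters are constants. Constants and the family $(x_i)$ are $0$-uniform. Uniformity is preserved by sums, by adding an unused index, and by setting an index to $0$. By (2), three operations remain.

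*Products.* Each factorization of $z^J$ into two monomials comes from splitting the positions of $J$ into two subsets and filling the vacant positions with zeros. Which splittings give the same factorization depends only on the $\equiv_0$-class of $J$. The coefficient formula for a product therefore preserves $r$-uniformity.

*Weighted sums.* Let $(h_{ij})$ be $r$-uniform. The coefficient of $z^J$ in $\sum_{j\ge1}\eta_jh_{ij}$ is the sum of the coefficients of $z^J/\eta_j$ in $h_{ij}$, over the distinct nonzero $j$ among $J_1,\dots,J_D$. Each summand is determined by the $\equiv_r$-class of $(i,J)$. So this family is $r$-uniform too.

*Signs.* Let $(g_{ij})$ be $r$-uniform. By property 2 of Lemma 3.4, $\sigma_{ij}=1$ exactly when

> there is a $J$ such that, for all $J'$, the coefficient of $z^J$ in $g_{ij}$ is positive and, if $z^{J'}\ne z^J$, the term of $z^{J'}$ is zero or smaller in absolute value than that of $z^J$.

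By property 1, the condition inside the quantifiers depends only on the $\equiv_r$-class of $(i,j,J,J')$. There are $4D$ quantified indices. Hence the family of constants $(\sigma_{ij})$ is $(r+4D)$-uniform.

We may thus take $r$ to be $4D$ times the number of attention gates. ∎

### B.3 The colliding pairs

Take $r$ from Lemma B.1. For each $\equiv_r$-class $\tau$ of $2D$-tuples, define

$$
\Phi_\tau(z)=\sum_{J\in\tau}z^J .
$$

These polynomials do not depend on $\theta$. There are at most $N$ of them, where $N$ depends only on the program. The number of tuples representing the monomial $z^J$ depends only on the $\equiv_0$-class of $J$. Therefore $f_0$ is a linear combination of the $\Phi_\tau$ whenever $(f_i)$ is $r$-uniform.

Now choose $m=N+1$ and take the corresponding boxes. In each $\Omega_t$, fix rational masses $\eta_j$. The map

$$
(x_1,\dots,x_m)\longmapsto(\Phi_\tau(z))_\tau
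$$

is continuous from an open subset of $\mathbb R^m$ to a space of smaller dimension. By invariance of domain, it is not injective. Let $\mu_t,\nu_t$ be the contexts given by two distinct points with the same image.

All $2P+2$ contexts are distinct, because the sides of the boxes are disjoint. Their masses are rational, so they are empirical measures of sequences of a common length. They were chosen without reference to $\theta$. Given any $\theta$, Lemma B.1 supplies a $t$ for which every $f_0$ is, on $\Omega_t$, one linear combination of the $\Phi_\tau$. It takes the same value on $\mu_t$ and $\nu_t$. This proves the first part of the theorem.

### B.4 Sharpness

Given $P$ pairs on $\mathbb R$, put

$$
G_t(s)=\int\operatorname{ReLU}(y-s)\,d(\mu_t-\nu_t)(y).
$$

This function is continuous and vanishes for large $s$. It is not identically zero, since its second distributional derivative is $\mu_t-\nu_t$. Let $b_t=\sup\{s:G_t(s)\ne0\}$, and number the pairs so that $b_1\le\dots\le b_P$.

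Suppose the first $t-1$ terms of the feature separate the first $t-1$ pairs. If they also separate pair $t$, take $\theta_t=b_P$, which changes none of the differences. Otherwise, take $\theta_t$ close to $b_t$ with $G_t(\theta_t)\ne0$. Since $G_u(b_t)=0$ for $u<t$, the earlier pairs remain separated. Induction completes the proof of Theorem 3.2. ∎

### B.5 Proof of Corollary 3.3

A stack of $L$ plain layers is a division-free program with $P=\omega L$. If $p\ge2\omega L+2$, take any family containing the contexts of Theorem 3.2. For all weights, two of its members send the token $0$ to the same point. This gives the lower bound.

For the upper bound, reduce to $d=1$ as in Theorem 3.5. Let $\Delta$ be the diameter of the union of the supports. A head with constant query and constant value translates $\mu$ by

$$
\Lambda\int S(c-by)\,d\mu(y).
$$

For either choice of $S$, these integrals determine $\mu$ as $b,c$ vary.

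We maintain the invariant that any two accumulated translations are equal or differ by more than $\Delta$. If two are equal, the corresponding contexts are still distinct, so some $b,c$ separate them. A large $\Lambda$ preserves the invariant, keeps previously separated contexts apart, and increases the number of distinct translations. At most $p-1$ layers are needed. ∎

## C. Proof of Theorem 3.6

### C.1 Lower bound

Two sets can share a token, so $L(p,n)\ge1$. Consider $L\ge1$ plain layers, with $P=\omega L$, acting on $n$ equally weighted tokens $z=(x_1,\dots,x_n)$ on the first axis. Define patterns as in Appendix B.1, now with at most $3Hn^2$ bits per layer. Apply Lemma 3.4 with $M=n$ to the ReLU arguments of all patterns. Every $\theta$ then has an index $t$ for which one pattern is consistent throughout $\Omega_t$.

Under a fixed pattern $\sigma$, a layer raises the degree in $\theta$ from $D$ to at most $2D+2$. All these degrees are thus below $2^{L+1}$. The first output token has the form

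$$
\sum_\beta\theta^\beta F_{\sigma,\beta}(z),
$$

with at most $2^{(L+1)P}$ polynomial coefficients $F_{\sigma,\beta}:\mathbb R^n\to\mathbb R^d$. Suppose that

$$
d\,2^{(L+1)P}<n. \tag{3}
$$

For each $(t,\sigma)$, invariance of domain gives two distinct points of $\Omega_t$ on which all the $F_{\sigma,\beta}$ agree. These points define two different $n$-point sets. Keep one such pair for each $t$ and each pattern that is consistent at the center of $\Omega_t$ for some $\theta$. For every $\theta$, one of these pairs has equal first output tokens.

We count the pairs layer by layer, as in Bartlett et al. (1998). We use the following bound: $s$ real polynomials of degree at most $D$ in $P$ variables realize at most $(CsD)^P$ sign vectors in $\{-,0,+\}^s$, for an absolute constant $C$ (Warren, 1968; Goldberg & Jerrum, 1995).

At a fixed $z$, once the bits of earlier layers are fixed, the ReLU arguments of the next layer are polynomials in $\theta$. The number of sets kept is therefore at most

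$$
2(P+1)\big(3CHn^22^{L+1}\big)^{PL}\le n^{C'L^2},
$$

where $C'$ depends only on $d,H$, and we used $2^L<n$ from (3).

So a depth $L$ that works for all families of $p$ sets either violates (3) or satisfies $p<n^{C'L^2}$. The first case gives $L=\Omega(\sqrt{\log n})$. The second gives $L=\Omega(\sqrt{\log p/\log n})$. ∎

### C.2 Basic operations

It suffices to use single-head bump layers, since three ReLU heads reproduce one bump head. We treat token coordinates as registers, and will use only a bounded number of them. This number is $d_0$. Because the data are finite, each register takes finitely many values at each step.

Choose a linear form $x$ that is injective on the union of the sets. Each set is then determined by its sorted scores $x_0<\dots<x_{n-1}$. The following operations take $O(1)$ layers each.

**(a) Affine maps.** Take $q=k=x/\delta$, with $\delta$ below the smallest gap between scores. Each token attends only to itself, so the layer can apply any affine map to the tokens. We first store $x$ in one register and clear the others. The register $x$ stays unchanged until the last layer. The next two operations write into a cleared register.

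**(b) Counting.** Token $i$ can compute $\#\{j:k_j\le q_i\}$. On the finitely many relevant values of $u$, for large $B$ and small $\delta>0$,

$$
\operatorname{ReLU}(u)=B\operatorname{hat}(u/B-1),\qquad \mathbf 1[u\ge0]=\frac{\operatorname{ReLU}(u+\delta)-\operatorname{ReLU}(u)}{\delta}.
$$

This gives each token its rank $r\in\{0,\dots,n-1\}$. For any integer $B\ge1$ and any register with $0\le u<nB$, it also gives

$$
\lfloor u/B\rfloor=\#\{j:(r_j+1)B\le u\},
$$

and hence remainders and digits.

**(c) Lookup.** For integer-valued registers $q,k$, a register $w\ge0$ and any register $v$, token $i$ can compute $w_i\sum_{j:k_j=q_i}v_j$. Indeed, for small $\varepsilon>0$,

$$
\operatorname{hat}\big(2(q_i-k_j)+1-\varepsilon w_i\big)=\varepsilon w_i\,\mathbf 1[q_i=k_j].
$$

Taking $q=k=r$ gives the product $wv$. A constant key and value give the indicator that $q$ equals a prescribed integer.

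By repeated squaring, these operations compute $\alpha^t$ in $O(\log K)$ layers, for any constant $\alpha>0$ and integer register $0\le t<\min(K,n)$, where $K\ge2$.

It is enough to compute a register $Y$ whose sum over the tokens differs between all $p$ sets. A last head with $q=k=0$ then adds a large multiple of this sum to $x$. For bounded $n$, take $Y=\alpha^rx$ with generic $\alpha>0$. We may now assume that $n$ exceeds any fixed absolute constant.

### C.3 Depth $O(\sqrt{\log n})$

We use the table method for evaluating monomials (see Pippenger, 1980), storing the table in the tokens. Let $s=\lceil\sqrt{\log_2n}\rceil$ and $B=2^s$, so that $B\le n\le B^s$.

For constants $\lambda_0,\dots,\lambda_{s-1}>0$, the token of rank $r$ computes

$$
T_r=\prod_{l<s}\lambda_l^{\operatorname{bit}_l(r)}
$$

in $O(s)$ layers. It then sets $w=1$ and runs through the $s$ base-$B$ digits $a$ of $r$, starting from the most significant. At each digit it performs $w\leftarrow w^2T_a$, using (c). This takes $O(s)$ further layers.

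In the resulting monomial $w_r$, the binary expansion of the exponent of $\lambda_l$ lists the $l$-th bits of the digits of $r$. Different ranks therefore give different monomials. Thus different sets give different polynomials $\sum_rw_rx_r$ in $\lambda$. For generic $\lambda$, the register $Y=wx$ works.

### C.4 Depth $O\big(1+\sqrt{\log p/\log n}\big)$

**A family of linear tests.** Put $b=\lceil n^{1/5}\rceil$ and choose a prime $Q\in[2b^2,4b^2]$. Since $n$ is large, $Q^2\le n$. For $1\le a<Q$, let $\iota(a)\in\{1,\dots,Q-1\}$ be the inverse of $a$ modulo $Q$. For a seed $\lambda\in\{1,\dots,b^2\}^5$ and an integer $0\le g<b^5$ with base-$b$ digits $g_1,\dots,g_5$, put

$$
w_\lambda(g)=\prod_{l=1}^5\iota(g_l+\lambda_l).
$$

For every nonzero real vector $(u_g)$ and a uniformly random seed,

$$
\Pr\Big[\sum_gw_\lambda(g)u_g=0\Big]\le\frac5b. \tag{4}
$$

To see this, consider one digit. Any $b$ distinct values of $\lambda_l$ give a $b\times b$ integer matrix $(\iota(g_l+\lambda_l))$. Modulo $Q$ it is a Cauchy matrix, so its determinant is a nonzero integer. A nonzero vector in $\mathbb R^b$ is therefore annihilated by fewer than $b$ of the $b^2$ choices. Summing out the five digits in turn, each step annihilates a nonzero array with probability at most $1/b$. This proves (4).

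**Running the tests in parallel.** Let $K$ be the least integer with $p^2(5/b)^K<1$. Then $K=O(1+\log p/\log n)$, and we aim for depth $O(\sqrt K)$. If $K>\log_2n$, Appendix C.3 already achieves this.

Otherwise, put $G=\lfloor n/K\rfloor$ and write each rank as $r=tG+g$, with $0\le g<G$. Then $t<2K$, and every pair $(t,g)$ with $t<K$ occurs. Using (c) with key $g$, each token obtains

$$
Z_g=\sum_{t:\,tG+g<n}\alpha^tx_{tG+g}.
$$

For generic $\alpha>0$, the $p$ sets have distinct vectors $(Z_g)$. By (4) and a union bound, there are seeds $\lambda^0,\dots,\lambda^{K-1}$ such that any two sets differ in at least one of the sums $\sum_gw_{\lambda^t}(g)Z_g$. Choose the seeds for $t\ge K$ arbitrarily, and set

$$
Y=\beta^t\,w_{\lambda^t}(g)\,Z_g .
$$

The sum of $Y$ over a set is a polynomial in $\beta$, whose first $K$ coefficients are these test values. A generic $\beta>0$ separates all the sets.

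The powers of $\alpha$ and $\beta$ cost $O(\log 2K)$ layers. It remains to evaluate $\iota$ and to give each token its seed.

**Inverses.** Each token writes its rank as $aQ+a'$, with $0\le a'<Q$. It takes the key $n\,(aa'\bmod Q)+a$ and the value $a'$. For $1\le a_0<Q$, exactly one key equals $n+a_0$, and its value is $\iota(a_0)$. So one lookup evaluates $\iota$.

**Seeds.** We use digit extraction, as in Bartlett et al. (1998), for each of the five seed coordinates $l$. Let $\kappa=\lceil\sqrt{2K}\rceil$ and write $t=\kappa t_1+t_0$, with $0\le t_0,t_1<\kappa$. Define the constants

$$
N_a=\sum_{j<\kappa}\lambda_l^{\kappa a+j}\,n^j,\qquad 0\le a<\kappa,
$$

where $\lambda_l^t\le b^2<n$ denotes coordinate $l$ of the seed $\lambda^t$.

Each token obtains $N_{t_1}=\sum_a\mathbf 1[t_1=a]N_a$ in $O(\kappa)$ layers. It then extracts and subtracts the base-$n$ digits from the top, using (b), and keeps the digit in position $t_0$, using (c). This takes $O(\kappa)$ layers and a bounded number of registers.

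The total depth is $O(\sqrt K)$. Taking the better of this construction and that of Appendix C.3 proves the upper bound. ∎
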